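# Exact Worst-Case Exponents for Variable Metric Proximal Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Apply the proximal point algorithm to a closed proper convex function on $\mathbb R^N$, $N\ge2$, having a minimizer $\bar x$, and let the metric change arbitrarily between iterations, subject only to $I\preceq M_n\preceq\kappa I$. We determine what this freedom costs in the worst case. For fixed $N$ and large $\kappa$, the largest ratio of the length of a run to its diameter is of exact order $\kappa^{2^{N-2}}$. The largest growth factor of the distance to $\bar x$, and the best constant in the estimate $f(x_n)-f(\bar x)\le \mathrm{const}\cdot|x_1-\bar x|^2/n$, are both $\exp\Theta(\kappa^{2^{N-3}})$. For every fixed $\kappa>1$, the first quantity is doubly exponential in $N$ and the other two are triply exponential. The lower bounds hold for polyhedral functions with a unique minimizer. The upper bounds on length and distance extend to the serious steps of bundle methods, with an extra term involving the initial objective gap.

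**Key-words:** Bundle methods, convex optimization, path length, proximal point, self-contracted curves, variable metric, worst-case analysis.

## 1. Introduction.

Let $f$ be a closed proper convex function on $\mathbb R^N$, $N\ge2$, for which the problem

$$\min\{f(x):x\in\mathbb R^N\}\tag{1}$$

has a solution $\bar x$, and write $\bar f:=f(\bar x)$. For a symmetric positive definite matrix $M$, the proximal point of $x$ is

$$p_M(x):=\operatorname{argmin}\{f(y)+\tfrac12\langle M(y-x),y-x\rangle:y\in\mathbb R^N\}.\tag{2}$$

It is the unique point $p$ such that

$$M(x-p)\in\partial f(p).\tag{3}$$

We study the following scheme, whose output will be called a *run*.

- **Variable Metric Pattern (VMP):**

  STEP 0: Choose $x_1$ and $\kappa\ge1$. Set $n=1$.

  STEP 1: Choose, by any rule, a symmetric matrix such that
  $$I\preceq M_n\preceq\kappa I.\tag{4}$$

  STEP 2: Set $x_{n+1}:=p_{M_n}(x_n)$, replace $n$ by $n+1$ and return to Step 1.

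With a fixed metric, $\kappa=1$, three estimates are classical. The distance to $\bar x$ never increases [14]. The objective gap at $x_n$, $n\ge2$, is at most $|x_1-\bar x|^2/n$ [10]. Finally, the length of a run is at most its diameter times a constant that is exponential in a power of $N$. This comes from the mean width method of Manselli and Pucci [12]; see [7], [2], [11].

Bonnans, Gilbert, Lemaréchal and Sagastizábal [5] proposed to change the metric at every iteration, so as to combine bundle and quasi-Newton techniques. Their global theorem allows any update rule. It shows that accumulation points are optimal when the solution set is bounded and $\sum\lambda_{\min}(M_n^{-1})=\infty$, but it does not say what becomes of the three estimates. The difficulty is that each step decreases the distance to $\bar x$ in a different norm.

Later work usually restores control in one of two ways. One can require the variations of $M_n$ to be summable [13], [6], [15], and the constants then depend on their sum. Or one can assume a Kurdyka–Łojasiewicz inequality [1], [9]. The constants then depend on $f$, and some convex functions are excluded [3], [4].

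On the geometric side, Stepanov and Teplitskaya [16] bound the length of self-contracted curves in any *fixed* norm. The work closest to ours is that of Daniilidis, Deville and Durand-Cartagena [8]. They prove finite length for bounded continuous curves under a relaxation of self-contractedness with parameter below $1/N$, and under a cone condition in the plane. They also show that the cone condition can fail to give finite length in $\mathbb R^3$.

We ask for the best constants that (4) alone guarantees:

$$\begin{aligned}
\mathcal L(N,\kappa)&:=\sup\frac{\sum_{i<n}|x_{i+1}-x_i|}{\operatorname{diam}\{x_1,\dots,x_n\}},\qquad
\mathcal E(N,\kappa):=\sup\frac{|x_n-\bar x|}{|x_1-\bar x|},\\
\mathcal R(N,\kappa)&:=\sup\frac{n\,(f(x_n)-\bar f)}{|x_1-\bar x|^2}.
\end{aligned}\tag{5}$$

The suprema are over all $f$ and $\bar x$ as above, all runs and all $n\ge2$ for which the denominator is nonzero. We prove that there is an absolute constant $C$ such that, for $\kappa\ge C$,

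$$(\kappa/C)^{2^{N-2}}\le\mathcal L(N,\kappa)\le(C^{N^2}\kappa)^{2^{N-2}},\tag{6}$$

$$(\kappa/C)^{2^{N-3}}\le\log\mathcal E(N,\kappa),\ \log\mathcal R(N,\kappa)\le(C^{N^2}\kappa)^{2^{N-3}}.\tag{7}$$

Thus the worst length is of order $\kappa$ in the plane, $\kappa^2$ in $\mathbb R^3$ and $\kappa^4$ in $\mathbb R^4$: each new variable squares it. The phenomenon does not require ill-conditioning. For every fixed $\kappa>1$, $\mathcal L$ is doubly exponential in $N$, while $\mathcal E$ and $\mathcal R$ are triply exponential.

Behind the upper bounds is a fact about arbitrary finite sequences in $\mathbb R^N$. If the sequence has length $L$ and diameter $D$, then

$$\sum_{i<n}\operatorname{dist}\big(x_i,\operatorname{conv}\{x_{i+1},\dots,x_n\}\big)\le C^{N^2}D^{\alpha}L^{1-\alpha},\qquad\alpha:=2^{1-N},\tag{8}$$

and no larger $\alpha$ is possible. The mean width method controls the steps at which the normal cone to the remaining trajectory has large volume. Our main task is to handle thin normal cones, which we do one dimension at a time.

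Section 2 proves (8) and a companion estimate for distances. Section 3 derives the upper bounds, for (VMP) and then for the descent pattern of [5] with a control on the step length. Section 4 constructs the runs giving the lower bounds, and Section 5 discusses the scope of the results.

Throughout, $B$ is the closed Euclidean unit ball, $C$ is an absolute constant whose value may change, and $a\lesssim b$ means $a\le C^{N^2}b$.

## 2. Two Geometric Inequalities.

No objective function appears in this section.

### 2.1. Normal cones along a sequence.

A *configuration of size* $L>0$ consists of points $x_1,\dots,x_n$, a nonempty finite set $S$, unit vectors $u_i$ and numbers $d_i>0$, with the following properties. The polygon $x_1\dots x_n$ has length at most $L$, we have $|x_i-y|\le L$ for all $i$ and all $y\in S$, and

$$\langle u_i,x_i-y\rangle\ge d_i\quad\text{for all }y\in F_i:=\{x_{i+1},\dots,x_n\}\cup S.\tag{9}$$

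Let $t_i$ be the length of the polygon from $x_1$ to $x_i$, so that $0=t_1<\dots<t_n\le L$. Define the compact convex sets

$$C_i:=\{w\in B:\langle w,x_i-y\rangle\ge0\ \text{ for all }y\in F_i\},\qquad D_i:=\tfrac12(u_i+C_i)\subset C_i.$$

Every $w\in D_i$ satisfies $\langle w,x_i-y\rangle\ge d_i/2$ for $y\in F_i$.

For $1\le k\le N$, let $\nu_k(i)\le1$ be the largest $k$-dimensional volume of a parallelepiped spanned by $k$ vectors of $C_i$, and set

$$V_k:=\sum_i d_i\,\nu_k(i).$$

Since $u_i\in C_i$, we have $V_1=\sum d_i$. Moreover $V_1\le2L$, because $d_i\le t_{i+1}-t_i$ for $i<n$ and $d_n\le L$.

A translate $X$ of $C_i/2$ or $C_i/3$ contains a $k$-simplex of volume $3^{-k}\nu_k(i)/k!$. Adding to this simplex an orthogonal ball of radius $\delta$ gives

$$\nu_k(i)\,\delta^{N-k}\lesssim\operatorname{vol}(X+\delta B),\qquad \nu_N(i)\lesssim\operatorname{vol}(X).\tag{10}$$

### 2.2. Gaining one dimension.

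Fix $\delta\in\,]0,1/8]$, a vector $w$, and a set $J$ of indices $q$ such that $\operatorname{dist}(w,D_q)\le\delta$. For $i\in J$ and $s>t_i$, put

$$\sigma(i,s):=\sum\{d_q:q\in J,\ t_i\le t_q<s\}.$$

We call $]t_i,s]$ *busy* if $\sigma(i,s')\ge20\delta(s'-t_i)$ for every $s'\in\,]t_i,s]$. On such an interval the sequence recedes steadily in the direction $w$. This leaves room to tilt a supporting hyperplane towards any normal met during the interval.

**LEMMA 2.1.** *Suppose that $i\in J$ and that $]t_i,s]$ is busy.*

*(i) If $t_i<t_l\le s$ and $v'\in C_l$, there is $v$ with $|v-w|\le\delta$ such that $C_i$ contains every point of the segment $[v,v']$ within distance $8\delta$ of $v$.*

*(ii) If $s>2L$, then $C_i$ contains a ball of radius $4\delta$.*

*Proof.* For $q\in J$, choose $w_q\in D_q$ with $|w_q-w|\le\delta$. Let $t_i<t_j\le s$ and $|\tilde v-w|\le9\delta$. Split $x_i-x_j$ at the indices of $J$, and compare $\tilde v$ with $w_q$ on the piece starting at $q$. This gives

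$$\langle\tilde v,x_i-x_j\rangle\ge\tfrac12\sigma(i,t_j)-10\delta(t_j-t_i)\ge0.\tag{11}$$

The same splitting shows that, for $r\in J$, $r\ge i$ and $y\in F_r$,

$$\langle w_r,x_i-y\rangle\ge\tfrac12\sum\{d_q:q\in J,\ i\le q\le r\}-2\delta(t_r-t_i).\tag{12}$$

Here the last piece $x_r-y$ produces no error term.

(i) Let $r$ be the last element of $J$ smaller than $l$, and set $v:=w_r$ and $T:=t_l-t_i$. By (12), $\langle v,x_i-y\rangle\ge8\delta T$ on $F_r$, a set containing $x_l$ and $F_l$. Hence, for $y\in F_l$,

$$\langle v',x_i-y\rangle\ge\langle v',x_i-x_l\rangle\ge8\delta T-|v'-v|\,T.$$

Let $\tilde v=v+\theta(v'-v)\in B$, with $\theta\in[0,1]$ and $\theta|v'-v|\le8\delta$. The last two inequalities give $\langle\tilde v,x_i-y\rangle\ge0$ on $F_l$. The points $x_{i+1},\dots,x_l$ are covered by (11). Thus $\tilde v\in C_i$.

(ii) Let $r$ be the last element of $J$. Since $s-t_i>L$, (12) gives $\langle w_r,x_i-y\rangle\ge8\delta L$ on $S$. If $|\tilde v-w_r|\le8\delta$, it follows that $\langle\tilde v,x_i-y\rangle\ge0$ on $S$, and (11) covers all $x_j$ with $j>i$. As $|\tilde v|\le2$, we obtain $\tilde v/2\in C_i$. □

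**PROPOSITION 2.2.** *In any configuration of size $L$, we have $V_k^2\lesssim L\,V_{k+1}$ for $1\le k<N$. Consequently,*

$$V_k\ge L\Big(\frac{V_1}{C^{N^2}L}\Big)^{2^{k-1}},\qquad1\le k\le N.\tag{13}$$

*Proof.* Fix $\delta\in\,]0,1/8]$, and call $i$ *thin* if $\nu_{k+1}(i)<\delta\nu_k(i)$. The other indices contribute at most $V_{k+1}/\delta$ to $V_k$.

If $i$ is thin, $C_i$ lies within distance $\delta$ of the $k$-dimensional subspace $E_i$ spanned by vectors attaining $\nu_k(i)$. Let $Q_i$ be the orthogonal projector onto $E_i^\perp$. Choose a maximal $1/4$-separated family among the $Q_i$, in operator norm. By volume comparison it has at most $9^{N^2}$ members. It divides the thin indices into classes, each having a projector $Q$ of rank $N-k$ such that $\|Q_i-Q\|\le1/4$ throughout the class. Fix one class $\mathcal T$. For $i\in\mathcal T$,

$$|Q(v-v')|\le\tfrac14|v-v'|+2\delta\quad\text{for all }v,v'\in C_i.\tag{14}$$

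For $w\in\mathbb R^N$, take $J=J(w):=\{i\in\mathcal T:\operatorname{dist}(w,D_i)\le\delta\}$. We decompose $J$ as in the rising sun lemma of F. Riesz. Starting from its first element $i$, take the longest busy interval $]t_i,s]$. By maximality, $\sigma(i,s)=20\delta(s-t_i)$ and no $q\in J$ has $t_q=s$. Start again from the first $q\in J$ with $t_q>s$, and so on. The union $\Omega(w)$ of these disjoint intervals satisfies

$$20\delta\,\operatorname{meas}\Omega(w)=\sum_{i\in J(w)}d_i.\tag{15}$$

For thin $i$, the set $C_i$ contains no ball of radius $4\delta$. Lemma 2.1(ii) therefore gives $\Omega(w)\subset[0,2L]$.

We claim that, *if $s\in\Omega(w)\cap\Omega(w')$ and $w-w'$ is in the range of $Q$, then $|w-w'|\le10\delta$.* Let the busy intervals containing $s$ start at $t_i$ for $w$ and at $t_l$ for $w'$. By symmetry, assume $i\le l$. Choose $v'\in D_l$ within $\delta$ of $w'$. If $i<l$, take $v$ from Lemma 2.1(i). If $i=l$, take $v\in D_i$ within $\delta$ of $w$.

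Suppose that $|v-v'|\ge8\delta$. In both cases $C_i$ contains the initial part of $[v,v']$ of length $8\delta$. Applying (14) to its endpoints yields $|Q(v-v')|\le\frac12|v-v'|$. But $v-v'$ is within $2\delta$ of the range of $Q$, so $|Q(v-v')|\ge\frac34|v-v'|$. This contradiction shows that $|v-v'|<8\delta$, and the claim follows.

For each $s$, the set $\{w:s\in\Omega(w)\}$ is contained in $2B$. It is Borel, since $\Omega(w)$ depends only on $J(w)$. By the claim, its sections parallel to the range of $Q$ have diameter at most $10\delta$, so its volume is $\lesssim\delta^{N-k}$. By (10), (15) and Fubini's theorem,

$$\delta^{N-k}\sum_{i\in\mathcal T}d_i\nu_k(i)\lesssim\sum_{i\in\mathcal T}d_i\operatorname{vol}(D_i+\delta B)=20\delta\int\operatorname{meas}\Omega(w)\,dw\lesssim\delta^{N-k+1}L.$$

Summing over the classes, we obtain

$$V_k\le A\delta L+V_{k+1}/\delta,\qquad\text{with }A=C^{N^2}\ge8.$$

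If $V_k>0$, the choice $\delta=V_k/(2AL)$ is admissible, because $V_k\le2L$. It gives $V_k^2\le4AL\,V_{k+1}$. Thus each of the numbers $V_k/(4AL)$ is at least the square of the preceding one, and (13) follows. □

**THEOREM 2.3.** *Inequality (8) holds for every finite sequence in $\mathbb R^N$ of length $L$ and diameter $D$.*

*Proof.* Let $d_i$ be the distances in (8), and assume they are not all zero. Take $S:=\{x_n\}$ and keep the points $x_i$, $i<n$, with $d_i>0$. Projection onto the convex hull of the later points provides unit vectors satisfying (9). We thus have a configuration of size $L$, in which $V_1$ is the left-hand side of (8).

For $w\in B$, telescoping $\langle w,\cdot\rangle$ along the indices with $w\in D_i$, and then to $x_n$, gives $\sum\{d_i:w\in D_i\}\le2D$. Integrating over $B$, as in the mean width method, and using (10), we get $V_N\lesssim D$. It remains to apply (13) with $k=N$. □

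### 2.3. Distance to a common point.

We now suppose that all the separating halfspaces contain the origin, and we bound how far the sequence can move away from it. The radial direction turns out not to count, so that $V_{N-1}$ takes the place of $V_N$.

**THEOREM 2.4.** *Let $c\in\,]0,1]$ and $\varepsilon_i\ge0$. Suppose that $x_1,\dots,x_n\in\mathbb R^N$ satisfy*

$$d_i:=\operatorname{dist}\big(x_i,\operatorname{conv}\{0,x_{i+1},\dots,x_n\}\big)\ge c\,(|x_{i+1}-x_i|-\varepsilon_i),\qquad i<n.\tag{16}$$

*Then*

$$|x_n|\le\Big(|x_1|+\sum\varepsilon_i\Big)\exp\Big[(C^{N^2}/c)^{2^{N-2}}\Big].$$

*Proof.* Note that $d_i\le|x_i|$. If $|x_1|+\sum\varepsilon_i=0$, all the points are therefore zero. Otherwise, we scale so that this number is $1/20$.

*Selection of arcs.* Let $P$ be the set of integers $p\ge0$ with $2^{p+1}\le|x_n|$. Since $|x_n|<2^{\#P+1}$, it suffices to show that $\#P\le(C^{N^2}/c)^{2^{N-2}}$.

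For $p\in P$, let $a(p)<n$ be the last index with $|x_{a(p)}|\le2^p$. Call $p$ *new* if $p\ge1$ and $a(p)\ne a(p-1)$. If $p$ is zero or new, let $\mu(p)$ be the number of $p'\in P$ with $a(p')=a(p)$. By (16), $|x_{a(p)+1}|\le3\cdot2^p/c$. Hence

$$\mu(p)\le1+\log_2\big(|x_{a(p)+1}|/2^p\big)\le3/c,\qquad \#P\le3/c+\sum_{p\text{ new}}\mu(p).$$

Let $p$ be new, $a:=a(p)$ and $r:=|x_a|\in\,]2^{p-1},2^p]$. Let $b>a$ be the first index such that the polygon from $x_a$ to $x_b$ has length $\ell r$ with $\ell\ge1/10$. It exists because $|x_n|\ge2r$. The *arc* of $p$ consists of $x_a,\dots,x_{b-1}$, and its length is less than $r/10$. We have $\mu(p)\le1+\log_2(1+\ell)\le12\ell$. Since $r>1$, (16) gives

$$\sum_{a\le i<b}d_i\ge c(\ell r-\tfrac1{20})\ge\tfrac12c\ell r\ge\tfrac1{24}c\,\mu(p)\,r.\tag{17}$$

Classify the new integers by their residue modulo 4, and by a point $e$ of a fixed $1/10$-net of the unit sphere with $|x_a/r-e|\le1/10$. There are at most $4\cdot21^N$ classes. Fix one, with arcs $\Gamma_1,\dots,\Gamma_K$ in increasing order of $p$ and radii $r_1,\dots,r_K$. Then $r_{j+1}\ge8r_j$, and $|x/r_j-e|\le1/5$ on $\Gamma_j$. In particular, all the indices of $\Gamma_j$ precede those of $\Gamma_{j+1}$.

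Let $\pi(x):=x/\langle e,x\rangle$, so that $|\pi(x)-e|\le1/4$ on the arcs. For $v\in e^\perp\cap2B$, set

$$h_j(v):=\max\{\langle v,\pi(x)\rangle:x\in\Gamma_j\cup\dots\cup\Gamma_K\},\qquad z_j(v):=h_j(v)-h_{j+1}(v).$$

Then $z_j\ge0$ and $\sum_{j<K}z_j\le1$.

*The cost of one arc.* Fix $j<K$ and rescale so that $r_j=1$, which does not affect $\pi$. The points of $\Gamma_j$ with $d_i>0$, together with

$$S:=\{0\}\cup\{3\pi(y):y\in\Gamma_{j+1}\cup\dots\cup\Gamma_K\},$$

form a configuration of size 5. Indeed, $3\pi(y)$ belongs to the segment $[0,y]$, so (9) follows from the definition of $d_i$. We claim that, for this configuration,

$$V_{N-1}\lesssim\int_{e^\perp\cap2B}z_j(v)\,dv.\tag{18}$$

Let $\beta_i$ be the maximum of $\langle\cdot,x_i\rangle$ on $C_i$, attained at $w_i^*$. Because $0\in S$, this linear form is nonnegative on $C_i$, and $d_i\le\beta_i\le6/5$. Put

$$X_i:=\tfrac13(u_i+w_i^*+C_i),\qquad Y_i:=X_i+\tfrac16\beta_iB,$$

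and let $Z_i\subset2B$ be the orthogonal projection of $Y_i$ onto $e^\perp$. On $Y_i$, the form $\langle\cdot,x_i\rangle$ takes its values in $[0,6\beta_i/5]$. Since $\langle e,x_i\rangle\ge4/5$, the sections of $Y_i$ parallel to $e$ have length at most $2\beta_i$. By (10),

$$\nu_{N-1}(i)\lesssim\operatorname{vol}_{N-1}(Z_i).\tag{19}$$

Let $v\in Z_i$ be the projection of $w+\xi$, with $w\in X_i$ and $|\xi|\le\beta_i/6$. The number $\gamma:=\langle w,x_i\rangle$ lies in $[\beta_i/3,\beta_i]$, and $\langle w,y\rangle\le\gamma-d_i/3$ on $F_i$. For a later point $x_l$ of the configuration,

$$\langle w,\pi(x_i)-\pi(x_l)\rangle\ge\frac{\gamma}{\langle e,x_i\rangle}-\frac{\gamma-d_i/3}{\langle e,x_l\rangle}\ge\frac{d_i}4-2\beta_i|x_i-x_l|.$$

The vector $\pi(x_i)-\pi(x_l)$ is orthogonal to $e$ and has norm at most $4|x_i-x_l|$. Therefore

$$\langle v,\pi(x_i)-\pi(x_l)\rangle\ge d_i/4-3\beta_i|x_i-x_l|.\tag{20}$$

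For $y$ in a later arc, we have $\langle w,\pi(x_i)-\pi(y)\rangle\ge5\gamma/6-\gamma/3\ge\beta_i/6$ and $|\pi(x_i)-\pi(y)|\le1/2$. Therefore

$$z_j(v)\ge\langle v,\pi(x_i)\rangle-h_{j+1}(v)\ge\beta_i/12\ge d_i/12.\tag{21}$$

Now fix $v$ and list the indices $i$ with $v\in Z_i$. By (21), all of them have $\beta_i\le12z_j(v)$. Add (20) over consecutive pairs in the list, and use (21) for the last index. As the arc is shorter than $1/10$, we find

$$z_j(v)\ge\tfrac1{12}\sum\{d_i:v\in Z_i\}-\tfrac{36}{10}z_j(v).$$

Thus $\sum\{d_i:v\in Z_i\}\le60z_j(v)$. Integration and (19) prove (18).

*Summation.* If $\Gamma_j$ is the arc of $p$, then (13), (17) and $\mu(p)\ge1$ give $V_{N-1}\ge\mu(p)(c/C^{N^2})^{2^{N-2}}$. By (18) and $\sum z_j\le1$, the values $\mu(p)$ of the arcs $\Gamma_1,\dots,\Gamma_{K-1}$ add up to at most $(C^{N^2}/c)^{2^{N-2}}$. The last arc adds at most $3/c$. Summing over the classes gives the required bound on $\#P$. □

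## 3. Upper Bounds.

### 3.1. Exact proximal steps.

**LEMMA 3.1.** *Let $M$ have condition number at most $\kappa$, and let $p:=p_M(x)$. Then $|x-y|\ge|x-p|/\sqrt\kappa$ whenever $f(y)\le f(p)$.*

*Proof.* Assume $x\ne p$ and put $g:=M(x-p)$. By (3), $\langle g,p-y\rangle\ge0$. Hence

$$|g|\,|x-y|\ge\langle g,x-p\rangle=\langle M^{-1}g,g\rangle^{1/2}\langle M(x-p),x-p\rangle^{1/2}\ge|g|\,|x-p|/\sqrt\kappa.\qquad\square$$

**THEOREM 3.2.** *The upper bounds in (6) and (7) hold for all $N\ge2$ and $\kappa\ge1$.*

*Proof.* The convex set $\{f\le f(x_{i+1})\}$ contains $\bar x$ and all the iterates after $x_i$. By Lemma 3.1 and Theorem 2.3, the length $L$ and diameter $D$ of $x_1,\dots,x_n$ satisfy

$$\sum_{i<n}\frac{|x_{i+1}-x_i|}{\sqrt{\operatorname{cond}M_i}}\lesssim D^\alpha L^{1-\alpha}.\tag{22}$$

The left-hand side is at least $L/\sqrt\kappa$, which gives the bound on $\mathcal L$. Theorem 2.4, with origin $\bar x$, $c=\kappa^{-1/2}$ and $\varepsilon_i=0$, gives the bound on $\mathcal E$.

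Let $R:=\sup_n|x_n-\bar x|$. Testing (2) at $\bar x$ gives $f(x_2)-\bar f\le\kappa R^2/2$. For $n\ge2$, testing it at $x_n+t(\bar x-x_n)$ with $t\in[0,1]$ gives

$$f(x_{n+1})-\bar f\le(1-t)(f(x_n)-\bar f)+\tfrac12\kappa t^2R^2.$$

With $t=2/(n+1)$, induction yields $f(x_n)-\bar f\le2\kappa R^2/n$. Thus $\mathcal R\le2\kappa\max(1,\mathcal E)^2$, and the last bound follows. □

### 3.2. Inexact steps and bundle methods.

The general pattern of [5] only asks $f$ to decrease by a fraction $m\in\,]0,1[$ of the nominal decrease

$$\delta_n:=f(x_n)-\min_y\{f(y)+\tfrac12\langle M_n(y-x_n),y-x_n\rangle\}.$$

This test alone permits arbitrary moves within the solution set. We therefore add a control on the step, and require

$$\Delta_n:=f(x_n)-f(x_{n+1})\ge m\max\{\delta_n,\ |x_{n+1}-x_n|^2\}.\tag{23}$$

Under (4), serious steps of a bundle method satisfy (23). There, $x_{n+1}$ is the proximal point of a closed proper convex model $\psi\le f$, and it is accepted when $\Delta_n\ge m[f(x_n)-\psi(x_{n+1})]$. The bracket is at least $\delta_n$ because $\psi\le f$, as observed in [5, Proposition 2.2]. It is also at least $\psi(x_n)-\psi(x_{n+1})\ge|x_{n+1}-x_n|^2$, by (3) applied to $\psi$. Exact steps are the case $\psi=f$.

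**THEOREM 3.3.** *Suppose that $f(x_1)<\infty$ and that (4) and (23) hold at every iteration. Set $E:=8m^{-3/2}(f(x_1)-\bar f)^{1/2}$. Then, for all $n$,*

$$\sum_{i<n}|x_{i+1}-x_i|\le2E+(C^{N^2}\kappa/m^2)^{2^{N-2}}\operatorname{diam}\{x_1,\dots,x_n\},$$

$$|x_n-\bar x|\le(|x_1-\bar x|+E)\exp\Big[(C^{N^2}\kappa/m^2)^{2^{N-3}}\Big].$$

*In particular, $\{x_n\}$ converges to a solution of (1).*

*Proof.* By convexity and (4), for $y\in\operatorname{dom}f$ and $t\in[0,1]$,

$$\Delta_i/m\ge\delta_i\ge t\,(f(x_i)-f(y))-\tfrac12\kappa t^2|y-x_i|^2.\tag{24}$$

If $\Delta_i=0$, then $x_i$ is optimal and the sequence stays there. We may thus assume $\Delta_i>0$ for $i<n$.

Set $a_1:=1$. While $a_j<n$, let $a_{j+1}$ be the first $i>a_j$ such that $i=n$ or $\Delta_i<\Delta_{a_j}/4$. Write $\Delta:=\Delta_{a_j}$ and $T:=f(x_{a_j})-f(x_{a_{j+1}})$. By (23), the length $\ell_j$ travelled between these two indices satisfies

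$$\ell_j\le\sum_{a_j\le i<a_{j+1}}\sqrt{\Delta_i/m}\le2T/\sqrt{m\Delta}.$$

Let $d_j$ be the distance from $x_{a_j}$ to $\{f\le f(x_{a_{j+1}})\}$. If $T\ge2\Delta/m$, then (24) with $t=2\Delta/(mT)$ gives

$$d_j\ge T\sqrt{m/(2\kappa\Delta)}\ge c\,\ell_j,\qquad c:=m/(3\sqrt\kappa).$$

Otherwise, $\ell_j\le\varepsilon_j:=4m^{-3/2}\sqrt\Delta$. In both cases $d_j\ge c(\ell_j-\varepsilon_j)$. Each $\varepsilon_j$ is at most half the preceding one, so $\sum\varepsilon_j\le E$.

Apply Section 2 to the points $x_{a_j}$, the last of which is $x_n$. Theorem 2.4 gives the second estimate. Theorem 2.3 gives $c(L-E)\lesssim D^\alpha L^{1-\alpha}$, where $L$ and $D$ are the length and diameter of $x_1,\dots,x_n$. The first estimate follows by distinguishing $L\le2E$ from $L>2E$.

The sequence is thus bounded and of finite length, hence convergent. Since $\Delta_n\to0$, (24) with $y=\bar x$ and $t$ arbitrarily small shows that $f(x_n)\to\bar f$. The limit is optimal because $f$ is closed. □

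## 4. Lower Bounds.

### 4.1. From polygons to runs.

A *$c$-route* consists of vertices $p_0,\dots,p_n$ with $n\ge1$, vectors $u_0,\dots,u_{n-1}$ and a *target* $z$, such that

$$\begin{aligned}
&\langle u_i,p_i-p_{i+1}\rangle\ge c\,|u_i|\,|p_i-p_{i+1}|>0,\\
&\langle u_i,y-p_{i+1}\rangle<0\quad\text{for }y\in\{p_{i+2},\dots,p_n,z\}.
\end{aligned}\tag{25}$$

Its length and diameter are those of the polygon $p_0\dots p_n$.

**LEMMA 4.1.** *Consider a $c$-route with $c>2\sqrt\kappa/(1+\kappa)$. There exist a finite polyhedral convex function $f$ with unique minimizer $z$, and a run of (VMP) that starts at $p_0$ and follows the polygon through all its vertices. Moreover, $j(f(x_j)-\bar f)\ge|p_n-z|^2/4$ for some $j\ge2$, and $f(x_1)-\bar f$ can be made arbitrarily small.*

*Proof.* Let $r:=|p_n-z|>0$ and $u_n:=(p_n-z)/r$. Let $\|\cdot\|$ be the maximum norm in an orthonormal basis containing $u_n$. For small $\varepsilon>0$, put $\varphi_i:=\varepsilon^{i+1}$ and define, for $i<n$,

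$$a_i:=\frac{\varphi_i-\varphi_{i+1}}{\langle u_i,p_i-p_{i+1}\rangle},\qquad A_i(x):=\varphi_{i+1}+a_i\langle u_i,x-p_{i+1}\rangle.$$

Take

$$f(x):=\max\{A_0(x),\dots,A_{n-1}(x),\ \varphi_n\|x-z\|/r\}.$$

We have $A_i(p_i)=\varphi_i$ and $A_i(p_{i+1})=\varphi_{i+1}$, and $a_i$ is of exact order $\varepsilon^{i+1}$. For small $\varepsilon$, therefore, $A_i(p_j)\le\varphi_j$ when $j<i$, and $A_i$ is negative at $p_{i+2},\dots,p_n,z$ by (25). It follows that $f(p_j)=\varphi_j$ for all $j$, that $f(z)=0$, and that $f>0$ away from $z$. By convexity $f=A_i$ on $[p_i,p_{i+1}]$, so $a_iu_i$ is a subgradient along this edge. Likewise, $\varphi_nu_n/r$ is a subgradient along $[p_n,z]$.

The matrix $\operatorname{diag}(1,\kappa')$ turns the vector $(\sqrt{\kappa'},1)$ through an angle of cosine $2\sqrt{\kappa'}/(1+\kappa')$. This cosine decreases from 1 to 0 as $\kappa'$ increases from 1 to $\infty$. By the assumption on $c$, there are thus $\kappa_i<\kappa$, $\lambda_i>0$ and a symmetric matrix $H_i$, all independent of $\varepsilon$, such that

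$$I\preceq H_i\preceq\kappa_iI,\qquad H_i(p_i-p_{i+1})=\lambda_iu_i.$$

Divide the $i$th edge into $k:=\lceil\lambda_i/a_i\rceil$ equal steps. By (3), each is a proximal step for the matrix $(ka_i/\lambda_i)H_i$. This matrix satisfies (4) for small $\varepsilon$, since $1\le ka_i/\lambda_i\le1+a_i/\lambda_i$.

From $p_n$, continue with the matrix $I$. The iterates move towards $z$ by steps of length $\varphi_n/r$. After $\lfloor r^2/(2\varphi_n)\rfloor$ such steps, the value of $f$ is still at least $\varphi_n/2$, and the iteration index is at least $r^2/(2\varphi_n)$. □

### 4.2. Adding one variable.

Let $e_1$ be the first coordinate vector. A *staircase* with $n$ steps and *drop* $g>0$ consists of points $p_0,\dots,p_n$ and vectors $u_0,\dots,u_{n-1}$ such that

$$\langle u_i,e_1\rangle=1,\qquad\langle u_i,p_i-p_{i+1}\rangle=g,\qquad\langle u_i,p_i-p_l\rangle\ge2g\quad(l\ge i+2).$$

Its *stride* is $R:=\max_i|p_{i+1}-p_i|/g$. If all $|u_i|\le2$, a staircase is a $1/(2R)$-route with target $p_n-e_1$. The piecewise affine interpolation $p(t)$, $t\in[0,n]$, satisfies

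$$\langle u_i,p_i-p(t)\rangle\ge g\min(t-i,2)\quad\text{for }t\ge i,\text{ with equality if }t\le i+1.\tag{26}$$

The next lemma uses one new variable to reduce the stride to about its square root. The old path is followed while the new coordinate sweeps back and forth along a small parabola.

**LEMMA 4.2.** *Consider a staircase in $\mathbb R^j$ with $n$ steps, drop $g$ and stride $R$. Let $k\ge2$ be an integer, $s\in\,]0,1]$ and $\rho:=k^2g/(2s)$. There is a staircase in $\mathbb R^{j+1}$, with $(2k+4)n$ steps and drop $g/4$, such that:*

*(i) its stride is at most $2R/k+4k/s$;*

*(ii) its vectors have the form $(u_i,\tau)$ with $0\le\tau\le s$;*

*(iii) its length is at least $2n\rho$, and its vertices are within $2\rho$ of the old polygon.*

*Proof.* Put $T:=2k+4$, $g':=g/4$ and $h:=\rho/k=2kg'/s$. Define integer sequences $\xi_a,\eta_a$, starting from $\xi_0=\eta_0=0$, by repeating the following cycle of $T$ moves:

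- $k$ moves that increase $\xi$ by 1;
- two moves that increase $\eta$ by 1;
- $k$ moves that decrease $\xi$ by 1;
- two moves that increase $\eta$ by 1.

Then $0\le\xi_a\le k$ and $-2\le\eta_a-4a/T\le0$. Set

$$p'_a:=\Big(p(a/T)-g'\big[\xi_a^2+\eta_a-4a/T\big]e_1,\ h\xi_a\Big),\qquad u'_a:=\big(u_{\lfloor a/T\rfloor},\ s\xi_a/k\big).$$

Let $0\le a<b\le nT$ and $i:=\lfloor a/T\rfloor$. Since $sh/k=2g'$,

$$\langle u'_a,p'_a-p'_b\rangle=\Big[\langle u_i,p(a/T)-p(b/T)\rangle-g\,\frac{b-a}T\Big]+g'\Big[(\xi_b-\xi_a)^2+\eta_b-\eta_a\Big].\tag{27}$$

If $b=a+1$, the first bracket vanishes by (26), and the second equals 1.

If $a+2\le b\le(i+2)T$, the first bracket is nonnegative by (26), and we check that the second is at least 2. This is clear if $\eta_b-\eta_a\ge2$. If $\eta_b=\eta_a$, then $|\xi_b-\xi_a|=b-a\ge2$. If $\eta_b-\eta_a=1$, the single move of $\eta$ is the first or the last between $a$ and $b$, because such moves come in pairs. The other moves then all change $\xi$ in the same direction, so $\xi_b\ne\xi_a$.

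If $b>(i+2)T$, the first bracket is at least $-4g'(b/T-i-2)$. Since $\eta_b\ge4b/T-2$ and $\eta_a\le4i+3$, the right-hand side of (27) is at least $3g'$.

We thus have a staircase with drop $g'$, and (ii) is clear. Each step has length at most $Rg/T+2kg'+h\le Rg/(2k)+2h$, which gives (i). The last coordinate has total variation $2nkh=2n\rho$. Finally, $p'_a$ is within $g'k^2+hk\le2\rho$ of $(p(a/T),0)$. □

**PROPOSITION 4.3.** *For all integers $N\ge2$ and $q\ge1$, there is a staircase in $\mathbb R^N$ with drop at most 1, vectors of norm at most 2, stride at most $64q$, diameter at most 6, and length at least $64\,q^{2^{N-1}}$.*

*Proof.* For $1\le j\le N$, let $k_j:=8q^{2^{N-j}}$ and $s_j:=2^{j-N}$, so that $k_j^2=8k_{j-1}$. In $\mathbb R$, start from the staircase $p_i=-ig_1$, $u_i=1$, with $n_1:=2^Nk_1$ steps and drop $g_1:=1/n_1$. For $j=2,\dots,N$, pass to $\mathbb R^j$ by Lemma 4.2 with parameters $k_j,s_j$. Denote the resulting quantities by $n_j,g_j,R_j,\rho_j$.

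We have $R_j\le8k_j/s_j$. Indeed $R_1=1$ and, by induction,

$$R_j\le\frac{16k_{j-1}}{s_{j-1}k_j}+\frac{4k_j}{s_j}=\frac{8k_j}{s_j}.$$

Hence $R_N\le64q$. The final vectors have squared norm at most $1+\sum_{j\ge2}s_j^2<4$.

Next, $\rho_j=4k_{j-1}g_{j-1}/s_j$. This gives $\rho_2=1$ and $\rho_{j+1}=\rho_j/k_j\le\rho_j/8$, so the diameter is at most $1+4\sum\rho_j<6$. Finally, $n_j\ge2k_jn_{j-1}$, so that $n_{j-1}\rho_j$ increases with $j$. The length is therefore at least $2n_1\rho_2\ge64q^{2^{N-1}}$. □

**REMARK 4.4.** For these staircases, the left-hand side of (8) is at least $L/(128q)$, while $D/L\le q^{-1/\alpha}$. Letting $q\to\infty$ shows that $\alpha$ cannot be increased, whatever constant depending on $N$ is allowed. □

### 4.3. Large condition numbers.

One more variable converts length into exponential growth of the distance to the target.

**LEMMA 4.5.** *Consider a $c$-route in $\mathbb R^{N-1}$ of length at least $64\Lambda$, with all its vertices within distance 8 of the target. For $\theta\in\,]0,1]$, there is a $c(1+\theta)^{-2}$-route in $\mathbb R^N$ such that*

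$$|p_0-z|\le1,\qquad|p_n-z|\ge\exp(4\theta^2\Lambda)-1.$$

*Proof.* Move the target to 0 and scale by $\theta/8$. The vertices $y_i$ now satisfy $|y_i|\le\theta$, and the edge lengths $\ell_i:=|y_{i+1}-y_i|$ add up to at least $8\theta\Lambda$. Set $r_0:=1$, $r_{i+1}:=r_i(1+\theta\ell_i)$, and

$$p_i:=r_i(y_i,1),\qquad z:=(0,1),\qquad u'_i:=(u_i,-\langle u_i,y_{i+1}\rangle).$$

Since $\langle u'_i,r(y,1)\rangle=r\langle u_i,y-y_{i+1}\rangle$, the second line of (25) is preserved, and $\langle u'_i,p_i-p_{i+1}\rangle\ge c\,r_i\ell_i|u_i|$. Also,

$$|u'_i|\,|p_{i+1}-p_i|\le\sqrt{1+\theta^2}\,\big(1+\theta\sqrt{1+\theta^2}\big)\,r_i\ell_i|u_i|\le(1+\theta)^2r_i\ell_i|u_i|.$$

Finally, $|p_n-z|\ge r_n-1$. As $\log(1+t)\ge t/2$ on $[0,2]$, we have $\log r_n\ge4\theta^2\Lambda$. □

**THEOREM 4.6.** *For $N\ge2$ and $\kappa\ge2^{22}$, the lower bounds in (6) and (7) hold with $C=2^{22}$. They hold even if $f$ is restricted to finite polyhedral functions with a unique minimizer.*

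*Proof.* Let $q:=\lfloor\sqrt\kappa/1024\rfloor\ge(\kappa/2^{22})^{1/2}$. Since $1/(512q)\ge2/\sqrt\kappa$, Lemma 4.1 applies to every $1/(512q)$-route. Proposition 4.3 then gives $\mathcal L\ge q^{2^{N-1}}$.

Put $\Lambda:=q^{2^{N-2}}$. For $N\ge3$, take the staircase of Proposition 4.3 in $\mathbb R^{N-1}$ and apply Lemma 4.5 with $\theta=1$. We obtain a $1/(512q)$-route with $|p_0-z|\le1$ and $|p_n-z|\ge\exp(3\Lambda)$.

For $N=2$, such a route is given directly by

$$n:=6q,\quad y_i:=1-\frac i{n+1},\quad p_i:=2^i(y_i,1),\quad u_i:=(1,-y_{i+1}),\quad z:=(0,1).$$

Indeed, (25) holds with $c=1/(2n+2)$, and $|p_n-z|\ge2^{6q}-1\ge\exp(3q)$.

In both cases, Lemma 4.1 gives $\mathcal E\ge\exp(3\Lambda)$ and $\mathcal R\ge\exp(6\Lambda)/4\ge\exp\Lambda$. □

These runs satisfy (23), with an initial gap as small as we like. The exponents of $\kappa$ in Theorem 3.3 are therefore exact as well.

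### 4.4. Nearly constant metrics.

A number of extra variables that depends only on $\kappa$ can replace the assumption that $\kappa$ is large.

**LEMMA 4.7.** *Consider a staircase in $\mathbb R^j$ with drop $g\le1$, stride $R$ and $|u_i|\le2$. For every integer $K\ge1$, there is a $c_K$-route in $\mathbb R^{j+K}$, where*

$$c_K:=\big[(1+4/K)(1+4R^2/K)\big]^{-1/2}.$$

*It is at least as long as the staircase, its diameter is larger by at most 1, and its target is at distance 1 from its last vertex.*

*Proof.* Starting from $\omega_0=0$, define $\omega_a\in\{0,1\}^K$ by flipping one coordinate at a time, in cyclic order. Set

$$p'_a:=\Big(p(a/K),\ \frac{g}{2\sqrt K}\,\omega_a\Big),\qquad u'_a:=\big(u_{\lfloor a/K\rfloor},\ \sqrt K(\omega_a-\omega_{a+1})\big),$$

and take $p'_{nK}-e_1$ as target. For $b>a$, the number $\chi:=\langle\omega_a-\omega_{a+1},\omega_a-\omega_b\rangle$ is 0 or 1, and it is 1 if $b\le a+K$. By (26),

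$$\langle u'_a,p'_a-p'_b\rangle\ge\frac gK\min(b-a,K+1)+\frac g2\chi,$$

with equality for $b=a+1$. The value for $b=a+1$ is thus $g/K+g/2$, and the values for $b\ge a+2$ are strictly larger. Together with $\langle u'_a,e_1\rangle=1$, this proves the second line of (25). The first line follows from

$$|u'_a|^2\le K+4,\qquad|p'_{a+1}-p'_a|^2\le R^2g^2/K^2+g^2/(4K).$$

The new polygon projects onto the old one, and its last $K$ coordinates range over a cube of diameter $g/2$. This gives the remaining assertions. □

**THEOREM 4.8.** *Fix $\kappa>1$. As $N\to\infty$, each of the quantities*

$$\log_2\log\mathcal L(N,\kappa),\qquad\log_2\log\log\mathcal E(N,\kappa),\qquad\log_2\log\log\mathcal R(N,\kappa)$$

*equals $N+O(\log N)$.*

*Proof.* The upper estimates follow from Theorem 3.2. For the lower ones, take $q=2$ in Proposition 4.3, so that $R\le128$ in every dimension. Choose $K$ and $\theta$, depending only on $\kappa$, such that $c_K(1+\theta)^{-2}>2\sqrt\kappa/(1+\kappa)$ for $R=128$.

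Let $N\ge K+3$. Starting in $\mathbb R^{N-K}$, Lemmas 4.7 and 4.1 give $\mathcal L\ge2^{2^{N-K-1}}$. Starting in $\mathbb R^{N-K-1}$, Lemmas 4.7, 4.5 and 4.1 give

$$\min\big(\mathcal E,\,2\sqrt{\mathcal R}\big)\ge\exp\big(4\theta^2\,2^{2^{N-K-2}}\big)-1.$$

Taking logarithms completes the proof. □

## 5. Conclusion.

In finite dimension, two-sided bounds on the metrics are enough to preserve the three classical estimates of the proximal point algorithm, with constants that depend neither on $f$ nor on the update rule. We have found the exact exponents governing these constants. They are very large: for any $\kappa>1$, a run can move away from the unique minimizer of a polyhedral function by a factor that is triply exponential in $N$. An analysis that uses only eigenvalue bounds therefore cannot give an $O(1/n)$ estimate, in terms of the initial distance, with a moderate constant in high dimension.

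The metrics of Section 4 are chosen adversarially, and we do not claim that BFGS or another specific formula generates them. On the other hand, the proof of (22) uses no bound on the matrices, so that inequality also holds for unsafeguarded quasi-Newton updates with exact proximal steps. Whether the secant equation excludes the behaviour found here remains open, as does the best replacement for the factor $C^{N^2}$ in (6) and (7).

## REFERENCES

[1] H. Attouch, J. Bolte, and B.F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods", *Mathematical Programming*, 137 (2013) 91-129.

[2] A. Böhm and A. Daniilidis, "Ubiquitous algorithms in convex optimization generate self-contracted sequences", arXiv:2003.04201 (2020).

[3] J. Bolte, A. Daniilidis, O. Ley, and L. Mazet, "Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity", *Transactions of the American Mathematical Society*, 362 (2010) 3319-3363.

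[4] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization", arXiv:2001.07999 (2020).

[5] J.F. Bonnans, J.Ch. Gilbert, C. Lemaréchal, and C. Sagastizábal, "A family of variable metric proximal methods", *Mathematical Programming*, 68 (1995) 15-47.

[6] P.L. Combettes and B.C. Vũ, "Variable metric quasi-Fejér monotonicity", *Nonlinear Analysis*, 78 (2013) 17-31.

[7] A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant, "Rectifiability of self-contracted curves in the Euclidean space and applications", *Journal of Geometric Analysis*, 25 (2015) 1211-1239.

[8] A. Daniilidis, R. Deville, and E. Durand-Cartagena, "Metric and geometric relaxations of self-contracted curves", *Journal of Optimization Theory and Applications*, 182 (2019) 81-109.

[9] P. Frankel, G. Garrigos, and J. Peypouquet, "Splitting methods with variable metric for KL functions", arXiv:1405.1357 (2014).

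[10] O. Güler, "On the convergence of the proximal point algorithm for convex minimization", *SIAM Journal on Control and Optimization*, 29 (1991) 403-419.

[11] C. Gupta, S. Balakrishnan, and A. Ramdas, "Path length bounds for gradient descent and flow", arXiv:1908.01089 (2019).

[12] P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions", *Geometriae Dedicata*, 38 (1991) 211-227.

[13] L.A. Parente, P.A. Lotito, and M.V. Solodov, "A class of inexact variable metric proximal point algorithms", *SIAM Journal on Optimization*, 19 (2008) 240-260.

[14] R.T. Rockafellar, "Monotone operators and the proximal point algorithm", *SIAM Journal on Control and Optimization*, 14 (1976) 877-898.

[15] S. Salzo, "The variable metric forward-backward splitting algorithm under mild differentiability assumptions", arXiv:1605.00952 (2016).

[16] E. Stepanov and Y. Teplitskaya, "Self-contracted curves have finite length", *Journal of the London Mathematical Society*, 96 (2017) 455-481.
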